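\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\blk}{\mathcal{B}}

\title{Stochastic Two Points Method is Minimax Optimal\\ in Every Dimension $d\ge 8$}
\author{Claude}
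\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zeroth-order methods train a model from forward passes alone, and their guarantees pay for this with a factor of the dimension $d$. Pang and Zhou gave an $\mathcal O(d/\epsilon^2)$ query bound for the Stochastic Two-Point (S2P) method under the general and the relaxed, or $(L_0,L_1)$, smoothness assumptions. This paper determines the complexity of their problem up to absolute constants. Let $\Delta$ be the initial gap and let $\Lambda=L_0\Delta/\epsilon^2+L_1\Delta/\epsilon$. With a suitable step size, S2P reaches expected gradient norm $\epsilon$ in $\mathcal O(d\Lambda)$ evaluations. Our main result is that every randomized algorithm needs $\Omega(d\Lambda)$ exact evaluations, for every $d\ge8$ and every $\Lambda$ above an absolute constant. A matching lower bound was previously known for the $L_0$ term, and only in dimension $d\gtrsim\Lambda\log\Lambda$. Our bound also holds when each query returns a directional derivative, which settles a question left open by Peng, Tang and Jia.
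\end{abstract}

\section{Introduction}

Backpropagation through a large model is often too expensive in memory, or is not available at all. This has renewed interest in methods that use only values of the loss~\cite{malladi}. The usual mathematical model is to find a point with small gradient for a non-convex function $f:\R^d\to\R$, and to count the evaluations of $f$.

Some of these methods estimate the gradient by finite differences~\cite{nesterov}. Others, such as the Stochastic Three Points method~\cite{bergou}, only compare trial points. The Stochastic Two-Point (S2P) method of Pang and Zhou~\cite{pang} is of the second kind. It draws a random sign vector $\s_k$ and moves to the better of the points $\x_k\pm\alpha\s_k$.

The main theorem of~\cite{pang} concerns the relaxed smoothness condition $\|\nabla^2f\|\le L_0+L_1\|\nabla f\|$ of~\cite{zhang19}, and states a query complexity of $\mathcal O(d/\epsilon^2)$. For a stationary step size, the explicit bound contains a term $dL_1^2\Delta^2/\epsilon^2$, where $\Delta$ is the initial gap. For a dynamic step size, the analysis involves a third-order constant of $f$ and splits into four regimes, one of which gives no bound on the gradient norm.

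We ask what the best possible bound is, for S2P or for any other method. The answer depends on $d$ and on the single quantity
\[
\Lambda:=\frac{L_0\Delta}{\epsilon^2}+\frac{L_1\Delta}{\epsilon}.
\]
Even for $L_1=0$, the answer was known only in very high dimension or in constant dimension; see Table~\ref{tab}. Our contributions are the following.
\begin{itemize}
\item We show that S2P with one stationary step size uses at most $2\lceil 9d\Lambda\rceil$ evaluations, for all values of the parameters (Theorem~\ref{thm:upper}).
\item We prove that every randomized algorithm needs $\Omega(d\Lambda)$ exact evaluations whenever $d\ge8$ and $\Lambda$ exceeds an absolute constant (Theorem~\ref{thm:lower}). No relation between the dimension and the accuracy is assumed, and either of $L_0,L_1$ may be zero. This is the main result.
\item We prove the lower bound for a stronger oracle that also returns directional derivatives. This answers a question of~\cite{peng}, and gives the tight first-order bound $\Omega(\Lambda)$ under relaxed smoothness in each fixed dimension $d\ge8$ (Corollary~\ref{cor:oracles}).
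\end{itemize}

\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\toprule
Reference & Smoothness & Algorithms and queries & Dimension & Bound\\
\midrule
\cite{xia} & $L_1=0$ & randomized, values & $d\gtrsim\Lambda\log\Lambda$ & $\Omega(d\Lambda)$\\
\cite{peng} & $L_1=0$ & deterministic, directional & $d/\log(ed)\ge\Lambda$ & $\Omega(d\Lambda)$\\
\cite{zls} & $L_1=0$ & randomized, first-order & $d\ge7$ & $\Omega(\Lambda)$\\
\cite{ou} & $L_1=0$ & randomized, first-order & $d\ge6$ & $\widetilde\Omega(\Lambda)$\\
\cite{liang} & $(L_0,L_1)$ & randomized, first-order & large & $\Omega(\Lambda)$\\
\midrule
Theorem~\ref{thm:lower} & $(L_0,L_1)$ & randomized, values or directional & $d\ge8$ & $\Omega(d\Lambda)$\\
\bottomrule
\end{tabular}
\caption{Lower bounds for finding an $\epsilon$-stationary point on $\R^d$ with an exact oracle.}
\label{tab}
\end{table}

\section{Related work}

Under general smoothness, $\mathcal O(d/\epsilon^2)$ evaluations are known to suffice~\cite{nesterov,bergou}. Under relaxed smoothness, first-order methods were analyzed in~\cite{zhang19,zhang20}, and Vankov et al.~\cite{vankov} give the first-order rate $\mathcal O(\Lambda)$. Our upper bound is a short adaptation of these arguments and of those in~\cite{pang}.

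Carmon et al.~\cite{carmon} proved the first-order lower bound $\Omega(\epsilon^{-2})$ in high dimension using zero-chains. Liang and Luo~\cite{liang} use zero-chains to obtain $\Omega(\Lambda)$ under relaxed smoothness. For exact values and $L_1=0$, Xia and Yuan~\cite{xia} proved $\Omega(d\Lambda)$ when $d\gtrsim\Lambda\log\Lambda$. Peng, Tang and Jia~\cite{peng} proved it in a similar range for deterministic algorithms that may also query projections of the gradient, and left the randomized case of that oracle open. These constructions spend a new orthogonal direction on each stage, so they need $d\gtrsim\Lambda$. Joint lower bounds in logarithmic dimension are known for a stochastic oracle restricted to a ball~\cite{zhangball}. For exact values of convex functions, see~\cite{kerger,dorn}.

Lower bounds in fixed dimension go back to Vavasis~\cite{vavasis}, who hides a descending channel in a background that slopes the other way. Zhou, Liu and Suzuki~\cite{zls} proved $\Omega(\epsilon^{-2})$ for first-order queries in every $d\ge7$, by leading such a channel through recursively nested random platforms. Our hard function has the same architecture, and Remark~\ref{rem:credit} says what we add to it. Ou and Paudice~\cite{ou} reach $d\ge6$ up to logarithms, and show that the exponent is smaller than two for $3\le d\le5$. Faster algorithms also exist for $d\le2$~\cite{chewi,hollender}. These fixed-dimension lower bounds do not contain the factor $d$.

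\section{Optimality of Stochastic Two-Point Search}

We first fix the model, then state the upper bound for S2P, and then the lower bound for all algorithms.

Vectors are written in bold. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $B(\bc,r)$ is a closed ball. Constants hidden by $\mathcal O,\Omega,\Theta$ in our results are absolute; in particular, they do not depend on $d$. Throughout, $\Delta,\epsilon>0$ and $L_0,L_1\ge0$, and we assume
\[
M:=L_0+L_1\epsilon>0,\qquad\text{so that}\qquad \Lambda=M\Delta/\epsilon^2 .
\]

\begin{assumption}\label{ass}
The function $f:\R^d\to\R$ is $C^2$, satisfies $f(\mathbf 0)-\inf f\le\Delta$, and obeys $\|\nabla^2f(\x)\|\le L_0+L_1\|\nabla f(\x)\|$ for all $\x$.
\end{assumption}

General smoothness is the case $L_1=0$.

\begin{definition}
A \textbf{value query} at $\x$ returns $f(\x)$. A \textbf{directional query} at $(\x,\bv)$ returns both $f(\x)$ and $\langle\nabla f(\x),\bv\rangle$. Replies are exact real numbers.
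\end{definition}

\begin{definition}
An \textbf{algorithm} knows $d,L_0,L_1,\Delta,\epsilon$. It chooses its queries, its stopping time and its output $\hat\x\in\R^d$ as measurable functions of a random seed and the earlier replies. Consider the algorithms with $\E\|\nabla f(\hat\x)\|\le\epsilon$ for every $f$ satisfying Assumption~\ref{ass}. The infimum of their worst-case expected number of queries is denoted by $Q_{\rm val}$ for value queries and by $Q_{\rm dir}$ for directional queries.
\end{definition}

\subsection{S2P under Relaxed Smoothness Assumption}

Algorithm~\ref{alg} is the method of~\cite{pang} with a different stationary step size. Each iteration uses one comparison of two values.

\begin{algorithm}[ht]
\caption{S2P with step size $\alpha=\epsilon/(3dM)$.}\label{alg}
\begin{algorithmic}[1]
\STATE $\x_0=\mathbf 0$
\FOR{$k=0,\dots,K-1$}
\STATE Draw $\s_k$ uniformly from $\{-1,1\}^d$
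\STATE Let $\x_{k+1}$ be a point of $\{\x_k+\alpha\s_k,\ \x_k-\alpha\s_k\}$ with the smaller value of $f$
\ENDFOR
\STATE \textbf{return} $\hat\x=\x_k$ for a uniformly random $k\in\{0,\dots,K-1\}$
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Progressive bound]\label{lem:progress}
Under Assumption~\ref{ass}, the iterates of Algorithm~\ref{alg} satisfy
\[
\E[f(\x_{k+1})-f(\x_k)\mid\x_k]\le-\frac{\alpha}{\sqrt2}\|\nabla f(\x_k)\|+\alpha^2d\,\big(L_0+L_1\|\nabla f(\x_k)\|\big).
\]
\end{lemma}

\begin{theorem}[Query complexity]\label{thm:upper}
Let $d\ge1$ and $K=\lceil9d\Lambda\rceil$. Under Assumption~\ref{ass}, Algorithm~\ref{alg} uses $2K$ value queries and satisfies $\E\|\nabla f(\hat\x)\|\le\epsilon$.
\end{theorem}

Both statements are proved in Appendix~\ref{app:upper}. The bound is linear in $\Delta$, and $L_1$ enters only at order $1/\epsilon$. It requires no third-order constant and no division into regimes.

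\subsection{Lower Bound under General and Relaxed Smoothness Assumptions}

\begin{theorem}[Query lower bound]\label{thm:lower}
There is an absolute constant $C$ with the following property. If $d\ge8$ and $\Lambda\ge C$, there is a random function $f$, always satisfying Assumption~\ref{ass}, such that every algorithm obeys
\[
\PP\big(\|\nabla f(\hat\x)\|<2\epsilon\big)\le\frac1{32}+\frac{C\,(\E N+1)}{d\Lambda}.
\]
Here $N$ is the number of directional queries, and the probability and expectation are over $f$ and the seed.
\end{theorem}

The function is built in Appendix~\ref{app:function}, and the theorem is proved in Appendix~\ref{app:lower}.

\begin{corollary}[Minimax complexity]\label{cor:minimax}
If $d\ge8$ and $\Lambda\ge C$, then $d\Lambda/(3C)\le Q_{\rm dir}\le Q_{\rm val}\le2\lceil9d\Lambda\rceil$. Thus both complexities are
\[
\Theta\Big(\frac{dL_0\Delta}{\epsilon^2}+\frac{dL_1\Delta}{\epsilon}\Big).
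\]
The lower bound also holds for algorithms that only guarantee $\|\nabla f(\hat\x)\|\le\epsilon$ with probability $1/2$.
\end{corollary}

\begin{proof}
Either guarantee makes the probability in Theorem~\ref{thm:lower} at least $1/2$; for the guarantee in expectation, use Markov's inequality. Hence $\E N+1\ge\frac{15}{32}d\Lambda/C$. Since $1\le d\Lambda/(8C)$, the lower bound follows. The upper bound is Theorem~\ref{thm:upper}.
\end{proof}

\begin{corollary}[Stronger oracles]\label{cor:oracles}
Let $d\ge8$ and $\Lambda\ge C$, and consider randomized algorithms with either guarantee above.
\begin{enumerate}
\item[(i)] If a call may return $f(\x)$ and $W^\top\nabla f(\x)$ for a chosen matrix $W$ at cost $1+\operatorname{rank}W$, as in~\cite{peng}, then the worst-case expected cost is $\Omega(d\Lambda)$.
\item[(ii)] If a call returns $f(\x)$ and $\nabla f(\x)$, then the worst-case expected number of calls is $\Omega(\Lambda)$.
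\end{enumerate}
\end{corollary}

\begin{proof}
A call in (i) can be simulated by $\max\{1,\operatorname{rank}W\}$ directional queries, and a call in (ii) by $d$ of them.
\end{proof}

\begin{remark}[Size of the improvement]
Take $L_1=0$ and $L_0=\Delta=1$. Outside the range of~\cite{xia}, the earlier randomized bounds in Table~\ref{tab} and monotonicity in $\Lambda$ give $\Omega(\epsilon^{-2}+d^2/\log d)$. At $d\approx1/\epsilon$ this is $\Omega(\epsilon^{-2})$, whereas the true complexity is $\Theta(\epsilon^{-3})$.
\end{remark}

\begin{remark}[Idea of the proof and its sources]\label{rem:credit}
One coordinate serves as time. The function increases with time except in a narrow random channel, where it decreases. Bounded curvature forces a deep channel to be wide, so the channel is repeatedly placed on a hidden platform that takes over most of its depth. This recursive arrangement is that of~\cite{zls}. The reduction of exact replies to linear measurements of a hidden vector is used in~\cite{xia,peng}. Three further points give Theorem~\ref{thm:lower}.

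First, each of the $\Theta(\Lambda)$ shortest pieces of the channel moves by a uniformly random vector of known length in $\R^{d-1}$. Crossing one piece then takes $\Omega(d)$ queries, while all smoothness constants stay independent of $d$. Second, the analysis in~\cite{zls} lets every query cross a piece. We replace it by a direct-sum inequality (Lemma~\ref{lem:sum}), which shows that the costs of the pieces add up however the queries are interleaved. Third, our channel never ends, so the gradient is bounded away from zero on all of $\R^d$. Flattening the range of the function afterwards gives relaxed smoothness, even with $L_0=0$.
\end{remark}

\section{Conclusion}

For $d\ge8$ and $\Lambda$ above an absolute constant, finding a stationary point of an $(L_0,L_1)$-smooth function takes $\Theta(d\Lambda)$ evaluations. S2P attains this bound using comparisons only. Exact values and directional derivatives improve the worst case by at most a constant factor.

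\textbf{Future work.} The hard function has gradients much larger than $\epsilon$. It would be interesting to know the complexity in low dimension under an additional Lipschitz bound, and with mini-batch noise.

\textbf{Limitation.} 1) The constant $C$ is very large, and we have not tried to reduce it. The result concerns worst-case rates, and we report no experiments. 2) Some dimension threshold is necessary, since the algorithms of~\cite{chewi,hollender,ou} rule out Theorem~\ref{thm:lower} for $d\le5$. Our proof does not cover $d=6,7$. For $L_1=0$, these two cases follow from~\cite{zls,ou}, up to logarithms when $d=6$.

\appendix

\section{Technical lemmas}

The first lemma is a form of the descent inequality in~\cite{zhang20}.

\begin{lemma}[Descent inequality]\label{lem:descent}
Under Assumption~\ref{ass}, if $L_1\|\h\|\le1/2$, then
\[
f(\x+\h)\le f(\x)+\langle\nabla f(\x),\h\rangle+(L_0+L_1\|\nabla f(\x)\|)\|\h\|^2 .
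\]
\end{lemma}

\begin{proof}
Put $u(s)=L_0+L_1\|\nabla f(\x+s\h)\|$. Then $\|\nabla^2f(\x+s\h)\|\le u(s)\le u(0)+L_1\|\h\|\int_0^su$. Gr\"onwall's inequality gives $u(s)\le2u(0)$ on $[0,1]$. Now apply Taylor's formula.
\end{proof}

\begin{lemma}[Khintchine inequality~\cite{szarek}]\label{lem:khin}
If $\s$ is uniform on $\{-1,1\}^d$, then $\E|\langle\bv,\s\rangle|\ge\|\bv\|/\sqrt2$ for every $\bv\in\R^d$.
\end{lemma}

Let $\theta(s)=10s^3-15s^4+6s^5$ on $[0,1]$, with $\theta=0$ to the left and $\theta=1$ to the right. Define
\[
\psi(s)=\int_0^s\theta,\qquad V(\z)=\theta(\|\z\|-1)\quad(\z\in\R^m).
\]

\begin{lemma}[Cutoffs]\label{lem:cut}
The functions $\theta,\psi,V$ are $C^2$ and satisfy the following.
\begin{enumerate}
\item[(i)] $0\le\theta'\le2$ and $|\theta''|\le6$. Both derivatives vanish outside $(0,1)$.
\item[(ii)] $\psi=0$ on $(-\infty,0]$, $\psi(1)=1/2$, and $\max\{0,s-1/2\}\le\psi(s)\le s$ for $s\ge0$.
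\item[(iii)] $V=0$ for $\|\z\|\le1$ and $V=1$ for $\|\z\|\ge2$. Also $2\min\{V,1-V\}\le\|\nabla V\|\le2$ and $\|\nabla^2V\|\le6$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $[0,1]$ we have $\theta'=30s^2(1-s)^2$ and $\theta(1-s)=1-\theta(s)$. These give (i) and (ii). Since $\theta'$ increases on $[0,1/2]$, we have $\theta(s)\le\theta'(s)/2$ there. By symmetry, $\theta'\ge2\min\{\theta,1-\theta\}$ everywhere. For $\|\z\|\ge1$, the eigenvalues of $\nabla^2V$ are $\theta''$ and $\theta'/\|\z\|$.
\end{proof}

\begin{lemma}[Adaptive linear measurements]\label{lem:sphere}
Let $\e$ be uniform on the unit sphere of $\R^m$, and let $1\le k\le m/4$. Suppose that each of $\bw_1,\dots,\bw_k$ is a measurable function of the inner products of $\e$ with the preceding ones. Then
\[
\PP\big(\operatorname{dist}(\e,\operatorname{span}\{\bw_1,\dots,\bw_k\})\le1/2\big)\le2/m .
\]
\end{lemma}

\begin{proof}
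Apply Gram--Schmidt, and insert a new orthogonal unit vector by a fixed rule whenever $\bw_l$ lies in the current span. This gives orthonormal vectors $\bu_1,\dots,\bu_k$ whose span contains every $\bw_l$. Each $\bu_l$ is determined by the numbers $\langle\bu_i,\e\rangle$ with $i<l$. Given these numbers, the component of $\e$ orthogonal to $\bu_1,\dots,\bu_{l-1}$ is uniform on a sphere of that orthogonal complement, by induction and rotation invariance. Hence $(\langle\bu_l,\e\rangle)_{l\le k}$ has the law of the first $k$ coordinates of $\e$.

So $X=\sum_l\langle\bu_l,\e\rangle^2$ has the law $\mathrm{Beta}(k/2,(m-k)/2)$. Its mean is $k/m\le1/4$ and its variance is $2\frac km(1-\frac km)/(m+2)\le1/(2m)$. The event in the statement implies $X\ge3/4$, and Chebyshev's inequality finishes the proof.
\end{proof}

\section{Convergence analysis of S2P}\label{app:upper}

\subsection{Progressive bound}

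\begin{proof}[Proof of Lemma~\ref{lem:progress}]
We have $L_1\|\alpha\s_k\|=L_1\epsilon/(3\sqrt d\,M)\le1/3$. Apply Lemma~\ref{lem:descent} to $\h=\pm\alpha\s_k$ and keep the smaller bound:
\[
f(\x_{k+1})\le f(\x_k)-\alpha|\langle\nabla f(\x_k),\s_k\rangle|+\alpha^2d\,(L_0+L_1\|\nabla f(\x_k)\|).
\]
Take the expectation over $\s_k$ and use Lemma~\ref{lem:khin}.
\end{proof}

\subsection{Query complexity}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The iterates take finitely many values, so all expectations are finite. Let $g=\E\|\nabla f(\hat\x)\|=\frac1K\sum_{k<K}\E\|\nabla f(\x_k)\|$. Averaging Lemma~\ref{lem:progress} over $k$ gives
\[
\frac g{\sqrt2}\le\frac{\Delta}{\alpha K}+\alpha d\,(L_0+L_1g).
\]
The first term on the right is at most $\epsilon/3$. If $g>\epsilon$, then $L_0+L_1g\le Mg/\epsilon$, so the second term is at most $g/3$. This would give $g/\sqrt2\le2g/3$, which is false. Hence $g\le\epsilon$.
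\end{proof}

\section{Construction of the hard function}\label{app:function}

Put $m=d-1\ge7$, and write points of $\R^d$ as $(t,\y)\in\R\times\R^m$. We call $t$ the time.

\subsection{Scales}

Fix a real number $T\ge T_0:=2^{768}$. For $j=1,2,\dots$, put $\lambda_j=T_{j-1}^{1/32}$ and $T_j=n_jT_{j-1}$, where $n_j$ is chosen as follows. If $\lfloor\lambda_j^8\rfloor T_{j-1}\le T$, set $n_j=\lfloor\lambda_j^8\rfloor$ and continue. Otherwise set $n_j=\lfloor T/T_{j-1}\rfloor$ and $J=j$, and stop. Then
\[
1\le n_j\le\lambda_j^8,\qquad \lambda_j^{32}\le T_j\le\lambda_j^{40},\qquad T/2\le T_J\le T .
\]
Define three radii at each level:
\[
r_j=\lambda_j^{20},\quad\rho_j=\lambda_j^{25},\quad R_j=\lambda_j^{31}\quad(1\le j\le J),\qquad r_0=\rho_0=r_1,\quad R_0=4r_1 .
\]
We have $\lambda_1=2^{24}$, and $\frac12\lambda_{j-1}^{40}\le\lambda_j^{32}\le\lambda_{j-1}^{40}$ for $2\le j\le J$. In particular, $\lambda_j\ge2\lambda_{j-1}$ and $\rho_j\ge\frac12\lambda_{j-1}^{1/4}R_{j-1}$ for these $j$. It follows that $\sum_j1/\lambda_j\le2^{-23}$, and that
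\begin{equation}\label{eq:scales}
\begin{aligned}
&T_j\le r_j^2,\qquad 4\rho_j\le R_j &&(0\le j\le J),\\
&r_{j-1}\le r_j\le\rho_{j-1},\qquad 2R_{j-1}\le\rho_j,\qquad 10R_j\le T_{j-1} &&(1\le j\le J).
\end{aligned}
\end{equation}

\subsection{Wells and moves}

A \emph{well} $w$ has a depth $a(t)\ge0$, a center $\bc(t)\in\R^m$ and a radius $r(t)\ge1$. Its \emph{profile} is
\[
V_w(t,\y)=V\Big(\frac{\y-\bc(t)}{r(t)}\Big).
\]
The profile is $0$ on the \emph{floor} $B(\bc,r)$ and $1$ outside the \emph{outer ball} $B(\bc,2r)$.

At each time there is a list of wells. It consists of some \emph{platforms}, ordered from oldest to newest, followed by one \emph{channel}. The center and radius of a platform never change. The list evolves by three kinds of moves. A move of duration $h$ occupies an interval $[t_0,t_0+h)$, on which we write $s=\theta((t-t_0)/h)$. Parameters that are not mentioned stay constant.
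\begin{itemize}
\item \emph{Glide.} The center and radius of the channel equal $(1-s)$ times their initial values plus $s$ times prescribed final values. Its depth grows at rate $2$. We always take $h$ to be at least the distance moved by the center, and at least both radii.
\item \emph{Split.} This move is instantaneous. A new platform is created with the center and radius of the channel, and part of the depth of the channel is transferred to it.
\item \emph{Drain.} The newest platform, of initial depth $b$, has depth $(1-s)b$ and is removed at the end. With $\beta=b\,\frac{ds}{dt}\ge0$, the depth of the channel grows at rate $2+\beta$.
\end{itemize}
Outside drains we put $\beta=0$. In each glide or drain, the total depth grows at rate $2$.

At both ends of a glide or drain, all first and second derivatives of the parameters vanish, except that the channel has $a'=2$. Neither a split nor the removal of a drained platform changes the sum $\sum_wa_wV_w$. Therefore this sum is $C^2$ across consecutive moves.

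A list is \emph{admissible} at a given time if the following conditions hold.
\begin{itemize}
\item[(A1)] Every well satisfies $a\le6r^2$, $|a'|\le7r$, $|a''|\le4$, $\|\bc'\|,|r'|\le2$ and $\|\bc''\|,|r''|\le6/r$.
\item[(A2)] The channel satisfies $a\ge(1+\beta)r$.
\item[(A3)] The outer ball of each well lies in the floor of its predecessor, if it has one. The only exception allowed is that, outside drains, the channel may instead be concentric with its predecessor and have no larger radius.
\end{itemize}
In a glide, the derivative bounds in (A1) hold automatically, by Lemma~\ref{lem:cut}(i) and the requirement on $h$.

\subsection{Blocks}

A \emph{block} $\blk_j(\bc)$ is a random sequence of moves. It starts with the channel at center $\bc$ and radius $r_j$. It ends with the channel at center $\bc+\e$ and radius $r_j$, where the random \emph{exit} $\e$ satisfies $\|\e\|\le R_j$. The \emph{wells of the block} are the channel and the platforms created during the block. We write $\tau$ for the time since the start of the block.

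The block $\blk_0(\bc)$ is a single glide of duration $T_0$ to the center $\bc+\e$, where $\e$ is uniform on the \emph{sphere} of radius $R_0$.

For $j\ge1$, put $\bc_1=\bc$ and draw $\bc_2,\dots,\bc_{n_j+1}$ independently and uniformly from the \emph{ball} $B(\bc,R_j)$. The exit is $\e=\bc_{n_j+1}-\bc$. The block $\blk_j(\bc)$ consists of rounds $i=1,\dots,n_j$. Round $i$ starts at center $\bc_i$ and radius $r_j$, and has eight steps.
\begin{enumerate}
\item Glide to radius $\rho_j$.
\item Split, leaving depth $\rho_j$ in the channel.
\item Glide to radius $r_{j-1}$.
\item Run an independent copy of $\blk_{j-1}(\mathbf 0)$, translated by $\bc_i$. Call its randomness $\xi_i$ and its exit $\e_i$.
\item Glide to radius $r_j$.
\item Drain the platform created in step 2.
\item Glide from center $\bc_i+\e_i$ to center $\bc_{i+1}+\e_i$.
\item Glide to center $\bc_{i+1}$.
\end{enumerate}
Steps 1, 3 and 5--8 each have duration $2R_j$. Define the \emph{anchor} $\bo(\tau)$ to be $\bc_i$ in steps 1--6, $(1-s)\bc_i+s\bc_{i+1}$ in step 7, and $\bc_{i+1}$ in step 8. The anchor does not depend on any $\xi_k$. In steps 5--7, the center of the channel is $\bo(\tau)+\e_i$.

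\begin{lemma}\label{lem:block}
Suppose that $\blk_j(\bc)$ starts with a deterministic channel depth in $[\rho_j,T_j]$.
\begin{enumerate}
\item[(i)] All times, radii and depths are deterministic. The duration $P_j$ of the block lies in $[T_j,2T_j]$.
\item[(ii)] The outer balls of the wells of the block lie in $B(\bc,2R_j)$. For $j\ge1$, at time $\tau$ they lie in $B(\bo(\tau),2\rho_j)$.
\item[(iii)] The wells of the block form an admissible list at all times.
\end{enumerate}
\end{lemma}

\begin{proof}
We use~\eqref{eq:scales} throughout.

(i) Only the centers are random. We have $P_0=T_0$ and $P_j=n_j(P_{j-1}+12R_j)$. Hence $P_j/T_j=P_{j-1}/T_{j-1}+12/\lambda_j$, which lies in $[1,2]$.

(ii) For $j=0$, use $R_0+2r_0\le2R_0$. Let $j\ge1$. The platform of round $i$, and the channel in steps 1--3, have center $\bc_i$ and radius at most $\rho_j$. In step 4, the outer balls of the sub-block lie in $B(\bc_i,2R_{j-1})\subset B(\bc_i,\rho_j)$ by induction. In steps 5--8, the outer ball of the channel lies within distance $R_{j-1}+2r_j\le\rho_j$ of the anchor. Finally, $\bo(\tau)\in B(\bc,R_j)$ and $R_j+2\rho_j\le2R_j$.

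(iii) By (i), the total depth of the wells of the block is at most $T_j+2P_j\le5T_j\le5r_j^2$. For $j=0$ the depth is also at least $\rho_0=r_0$, which proves the claim.

Let $j\ge1$. At the start of a round, the channel carries the entire depth of the block, which is at least $\rho_j$. So the split is possible. Outside step 4, the channel has depth at least $\rho_j$ and radius at most $\rho_j$. This gives (A2) in the five glides.

The platform of the round, and the channel in steps 1 and 6--8, have radius at least $r_j$. They therefore satisfy $a\le5r^2$. In step 3 the depth of the channel grows from $\rho_j$ to $\rho_j+4R_j\in[\rho_{j-1},T_{j-1}]$, so the induction hypothesis applies to step 4. During step 5 the depth lies between $2T_{j-1}$ and $5T_{j-1}+4R_j\le6T_{j-1}$. In steps 3 and 5 we have $r^2\ge r_{j-1}^2\ge T_{j-1}$, so $a\le6r^2$ there as well.

In step 6 the initial depth of the platform is at most $5\lambda_j^{40}$, and the duration is $2\lambda_j^{31}$. Thus $\beta\le5\lambda_j^9$ and $|\beta'|\le1$, which gives (A1). The channel has $a/r\ge2T_{j-1}/r_j=2\lambda_j^{12}\ge1+\beta$, which gives (A2).

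In step 3 the channel falls under the exception in (A3). In steps 4--6, the proof of (ii) shows that the outer balls of all later wells lie in the floor $B(\bc_i,\rho_j)$ of the platform. Together with the induction hypothesis, this gives (A3).
\end{proof}

\subsection{A function with no small gradient}

Put $S=3R_J$ and $t_*=S+P_J\le3T_J$. We define the list of wells for all $t\in\R$ in four periods. Platforms occur only in the third.
\begin{itemize}
\item For $t<0$, the channel has $\bc=\mathbf 0$, $r=S$ and $a=S+2\psi(t+1)$.
\item On $[0,S)$, it glides to radius $r_J$. Its depth grows from $S+1$ to $3S+1\in[\rho_J,T_J]$.
\item On $[S,t_*)$, run $\blk_J(\mathbf 0)$. Let $\e$ be its exit.
\item For $t\ge t_*$, the channel has $\bc=\mu(t)\e$, $r=\mu(t)r_J$ and $a=S+1+2t$, where $\mu(t)=1+\psi\big((t-t_*)/T_J\big)$.
\end{itemize}
Define
\[
F(t,\y)=-t+\Psi(t,\y)+\sum_wa_w(t)V_w(t,\y),\qquad\Psi(t,\y)=\psi\big(\|\y\|-2R_J-\psi(t)\big).
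\]
The parameters match to second order at the times $0,S,t_*$, so $F$ is $C^2$. Also $F(\mathbf 0)=0$.

\begin{lemma}\label{lem:F}
Every realization of $F$ has the following properties.
\begin{enumerate}
\item[(i)] $\|\nabla^2F\|$ is bounded on $\R^d$ by an absolute constant.
\item[(ii)] $\|\nabla F\|\ge1/20$ on $\R^d$.
\item[(iii)] If $F(t,\y)<-3T_J$, then $t>t_*$, $\|\y/\mu(t)-\e\|\le2\rho_J$ and $\|\nabla F(t,\y)\|\le100\sqrt{T_J}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Admissibility.} In the first two periods, $r\le S\le a\le T_J\le r^2$, and the derivative bounds follow from Lemma~\ref{lem:cut}. The third period is covered by Lemma~\ref{lem:block}. In the fourth, put $u=(t-t_*)/T_J$. Then $\max\{1,u+\frac12\}\le\mu\le1+u$ and $(2+2u)T_J\le a\le(5+2u)T_J$. Hence
\begin{equation}\label{eq:tail}
r\le a\le6\mu T_J\le6r^2,\qquad a/r\le6\sqrt{T_J}\qquad(t\ge t_*).
\end{equation}
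In this period, $\|\bc'\|$ and $|r'|$ are at most $R_J/T_J\le1$. The second derivatives vanish for $u\ge1$. For $u\le1$ they are at most $2/T_J\le6/r$. So the list is admissible at all times.

\emph{The gradients in $\y$ do not cancel.} The $\y$-gradient of $a_wV_w$ points away from the center of $w$, and vanishes outside the annulus $r<\|\y-\bc\|<2r$. By (A3) these annuli are disjoint, except possibly for one concentric pair.

The $\y$-gradient of $\Psi$ points away from the origin, and vanishes on $B(\mathbf 0,2R_J+\psi(t))$. For $t<S$, the only well is centered at the origin. For $t\ge S$, all outer balls lie in $B(\mathbf 0,2R_J+\psi(t))$. In the third period this is Lemma~\ref{lem:block}(ii), and in the fourth it follows from
\[
\mu(R_J+2r_J)\le2R_J(1+u)\le2R_J+t-t_*\le2R_J+\psi(t).
\]
Thus at every point at most two terms of $F$ have a nonzero $\y$-gradient, and these gradients have the same direction. Writing $g_w=\|\nabla_{\y}(a_wV_w)\|$, we obtain
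\begin{equation}\label{eq:add}
\|\nabla_{\y}F\|=\|\nabla_{\y}\Psi\|+\sum_wg_w .
\end{equation}

(i) For a well, put $\z=(\y-\bc)/r$. Then
\[
\partial_t\z=-\frac{\bc'+r'\z}{r},\qquad\partial_t^2\z=-\frac{\bc''+r''\z+2r'\partial_t\z}{r},\qquad\partial_{\y}\z=\frac Ir,\qquad\partial_t\partial_{\y}\z=-\frac{r'I}{r^2}.
\]
By (A1), on $\|\z\|\le2$ the first derivative of $\z$ has norm $\mathcal O(1/r)$ and the second has norm $\mathcal O(1/r^2)$. Therefore, everywhere,
\[
\|\nabla^2(aV_w)\|=\mathcal O\big(|a''|+|a'|/r+a/r^2\big)=\mathcal O(1).
\]
A platform that is not draining has zero Hessian outside its annulus, and the annuli of platforms are disjoint. So at most three wells contribute to the Hessian at any point. Finally, $\|\nabla^2\Psi\|=\mathcal O(1)$ by Lemma~\ref{lem:cut}, because $\Psi$ vanishes for $\|\y\|\le2R_J$.

(ii) First let $t<0$. If $\|\y\|\le S$, then $\partial_tF=-1$. If $\|\y\|>S$, then $\|\nabla_{\y}\Psi\|=1$ and~\eqref{eq:add} applies.

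Now let $t\ge0$. Let $v$ be the value of the channel's profile at $(t,\y)$. Let $v^\circ$ be that of the draining platform, with $v^\circ=0$ if there is none. We have $|\partial_t\Psi|\le\|\nabla_{\y}\Psi\|$, and the formula for $\partial_t\z$ gives $|a_w\partial_tV_w|\le6g_w$. By~\eqref{eq:add},
\begin{equation}\label{eq:H}
|\partial_tF-H|\le6\|\nabla_{\y}F\|,\qquad H:=-1+(2+\beta)v-\beta v^\circ .
\end{equation}
Suppose that $\|\nabla F\|<1/20$. Then $|H|<1/2$. If $v=1$, then $H\ge1$, so we must have $v<1$. Thus $\y$ lies in the outer ball of the channel, and $v^\circ=0$ by (A3). It follows that $\frac12<(2+\beta)v<\frac32$, and hence $\min\{v,1-v\}\ge1/(4+2\beta)$. By~\eqref{eq:add}, Lemma~\ref{lem:cut}(iii) and (A2),
\[
\|\nabla_{\y}F\|\ge\frac ar\cdot\frac1{2+\beta}\ge\frac{1+\beta}{2+\beta}\ge\frac12 .
\]
This is a contradiction.

(iii) Since $F\ge-t$, we have $t>3T_J\ge t_*$. If $v=1$, then $F\ge-t+a>0$. So $v<1$, which gives $\|\y/\mu-\e\|<2r_J\le2\rho_J$. By~\eqref{eq:tail}, $\|\nabla_{\y}F\|\le1+12\sqrt{T_J}$. Since $|H|\le1$ in this period, \eqref{eq:H} gives $\|\nabla F\|\le1+7\|\nabla_{\y}F\|\le100\sqrt{T_J}$.
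\end{proof}

\subsection{Relaxed smoothness}

The function $F$ is not bounded below, so we flatten its range. Define
\[
\varphi(s)=\int_0^s\exp\big(-\psi(-3-u/T_J)\big)\,du,\qquad G=20\,\varphi\circ F .
\]

\begin{lemma}\label{lem:G}
There is an absolute constant $C_*$ such that every realization of $G$ is $C^2$ and satisfies
\[
G(\mathbf 0)-\inf G\le100\,T,\qquad\|\nabla^2G\|\le C_*\min\{1,\|\nabla G\|\}.
\]
Moreover, $\|\nabla G(t,\y)\|<1$ implies $t>t_*$ and $\|\y/\mu(t)-\e\|\le2\rho_J$.
\end{lemma}

\begin{proof}
We have $\varphi(s)=s$ for $s\ge-3T_J$. Everywhere, $0<\varphi'\le1$ and $0\le\varphi''\le\varphi'/T_J$. By Lemma~\ref{lem:cut}(ii),
\[
\inf\varphi\ge-3T_J-T_J\int_0^\infty\exp(\tfrac12-u)\,du\ge-5T_J,
\]
which bounds the gap.

Next, $\nabla^2G=20\varphi'(F)\nabla^2F+20\varphi''(F)\nabla F\nabla F^\top$. The second term vanishes unless $F<-3T_J$. So Lemma~\ref{lem:F}(i) and (iii) give $\|\nabla^2G\|\le C_*\varphi'(F)$. Lemma~\ref{lem:F}(ii) gives $\varphi'(F)\le\min\{1,\|\nabla G\|\}$.

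Finally, $\|\nabla G\|<1$ forces $\varphi'(F)<1$, hence $F<-3T_J$, and Lemma~\ref{lem:F}(iii) applies.
\end{proof}

\section{Lower bound analysis}\label{app:lower}

\subsection{Query complexity of the smallest block}

\emph{Game $j$} is played against a random block $\blk_j(\mathbf 0)$ with exit $\e$. The player adaptively submits queries $(\tau,\y,\bv)\in[0,P_j)\times\R^m\times\R^d$, and may quit at any time. If $\|\y-\e\|\le2\rho_j$, the player \emph{wins} and the game ends. Otherwise the player receives the pair
\[
\big(V_w(\tau,\y),\ \langle\nabla V_w(\tau,\y),\bv\rangle\big)
\]
for each well $w$ of the block present at time $\tau$, with time derivatives taken from the right. If $\y$ is outside the outer ball of $w$, this pair is $(1,0)$, and we call it \emph{blank}. Depths play no role in the game. The player may be randomized, and $N$ denotes the number of queries, including a winning one.

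\begin{lemma}\label{lem:leaf}
In game $0$, every player satisfies $\PP(\mathrm{win})\le10\,\E N/m$.
\end{lemma}

\begin{proof}
By conditioning on the seed, we may assume that the player is deterministic. We may also assume that $N\ge1$, since otherwise the player never makes a query.

The only well has center $s\e$ with $s=\theta(\tau/T_0)$. Its profile is a known $C^2$ function of
\[
\|\y-s\e\|^2=\|\y\|^2-2s\langle\y,\e\rangle+s^2R_0^2 .
\]
Write $\bv=(v_0,\bar\bv)$. The reply to $(\tau,\y,\bv)$ is then determined by the two numbers $\langle\y,\e\rangle$ and $\langle\bar\bv,\e\rangle$.

Let $n=\lfloor m/8\rfloor$. Run the player for $n$ queries without stopping at a win, and pad with zero vectors if the player quits. A win among these queries puts $\e$ within $2\rho_0=R_0/2$ of the span of $2n$ adaptively chosen vectors. By Lemma~\ref{lem:sphere} this has probability at most $2/m\le2\E N/m$; for $n=0$ the probability is zero. A later win has probability at most $\PP(N\ge n+1)\le8\E N/m$.
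\end{proof}

\subsection{The costs of the blocks add up}

\begin{lemma}[Direct sum]\label{lem:sum}
Let $1\le j\le J$ and $q,\delta\ge0$. Suppose that every player of game $j-1$ satisfies $\PP(\mathrm{win})\le q\,\E N+\delta$. Then, for every $D>0$, every player of game $j$ satisfies
\[
\PP(\mathrm{win})\le\Big(\frac q{n_j}+\frac1D\Big)\E N+\delta+Dp_j,\qquad p_j:=2\Big(\frac{4\rho_j}{R_j}\Big)^m .
\]
\end{lemma}

\begin{proof}
Fix a player of game $j$ with $\E N<\infty$. Let $N_i$ be the number of its queries whose time lies in round $i$, so that $\sum_iN_i=N$. Fix $i$, and define two kinds of queries.
\begin{itemize}
\item An \emph{exit query} has $\tau$ in steps 4--7 of round $i$ and $\|\y-\bo(\tau)-\e_i\|\le2\rho_{j-1}$.
\item A \emph{jump query} either has $\|\y-\e\|\le2\rho_j$, or has $\tau$ after step 7 of round $i$ and $\|\y-\bo(\tau)\|\le2\rho_j$.
\end{itemize}
Let $\sigma$ be the index of the first query of either kind, with $\sigma=\infty$ if there is none. Let $X_i$ be the event that $\sigma<\infty$ and query $\sigma$ is an exit query. Define $Y_i$ in the same way for jump queries. A winning query is a jump query, so
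\begin{equation}\label{eq:union}
\PP(\mathrm{win})\le\PP(X_i)+\PP(Y_i).
\end{equation}

\emph{Truncated replies.} Define the truncated reply to a query as follows.
\begin{itemize}
\item If $\tau$ is before step 5 of round $i$, it is the true list of pairs.
\item In steps 5 and 6 of round $i$, it is the true pair for the platform and a blank for the channel.
\item From step 7 of round $i$ onward, all its pairs are blank.
\end{itemize}
For a query of neither kind, the truncated reply equals the true reply. Indeed, in steps 5--7 the channel has center $\bo(\tau)+\e_i$ and radius at most $r_j\le\rho_{j-1}$, and in step 7 it is the only well of the block. After step 7, the claim follows from Lemma~\ref{lem:block}(ii).

Let $\mathcal H$ be the $\sigma$-field generated by the seed, $\bc_1,\dots,\bc_i$ and $\xi_1,\dots,\xi_i$. Truncated replies are determined by $\mathcal H$ and the query. They depend on $\xi_i$ only when $\tau$ is in step 4 of round $i$.

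\emph{Jump queries.} Fix a query and condition on $\mathcal H$. The points $\bc_{i+1},\dots,\bc_{n_j+1}$ are still independent and uniform in $B(\mathbf 0,R_j)$, and the last of them is $\e$. If $\tau$ is after step 7 of round $i$, then $\bo(\tau)$ is a deterministic convex combination of at most two of these points. One of them has weight at least $1/2$. Conditioning on the other and comparing volumes, we see that the query is a jump query with probability at most
\[
(2\rho_j/R_j)^m+(4\rho_j/R_j)^m\le p_j .
\]
Now run the player on truncated replies only, without stopping at a win. The resulting sequence of queries is $\mathcal H$-measurable. It agrees with the true sequence up to and including index $\sigma$. A union bound over its first $\lfloor D\rfloor$ queries gives $\PP(Y_i,\ \sigma\le D)\le Dp_j$. On $Y_i$ we have $\sigma\le N$, so Markov's inequality gives
\begin{equation}\label{eq:jump}
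\PP(Y_i)\le Dp_j+\E N/D .
\end{equation}

\emph{Exit queries.} We build a player of game $j-1$ against the block with randomness $\xi_i$. The new player samples the seed of the original player, all the $\bc_k$, and all the $\xi_k$ with $k\ne i$. These variables are independent of $\xi_i$. They determine the anchor and $\e$, so the new player can recognize jump queries. It runs the original player, quits if that player quits, and treats each query $(\tau,\y,\bv)$ as follows.
\begin{enumerate}
\item If $\tau$ is in steps 4--7 of round $i$, it submits $(\tau',\y-\bo(\tau),\bv)$ to game $j-1$. In step 4, $\tau'$ is the time since the start of that step. In steps 5--7, $\tau'=0$.
\item If its game has not ended and the query is a jump query, it quits.
\item Otherwise it passes on the truncated reply. In step 4 this uses the reply just received. In all other cases it uses only the sampled variables.
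\end{enumerate}
A submitted query wins game $j-1$ exactly when the original query is an exit query. So the simulation follows the true run until index $\sigma$, and goes no further. The new player wins on $X_i$ and submits at most $N_i$ queries. By the hypothesis,
\begin{equation}\label{eq:exit}
\PP(X_i)\le q\,\E N_i+\delta .
\end{equation}

Insert~\eqref{eq:jump} and~\eqref{eq:exit} into~\eqref{eq:union}, and average over $i=1,\dots,n_j$.
\end{proof}

\begin{lemma}\label{lem:top}
In game $J$, every player satisfies
\[
\PP(\mathrm{win})\le\frac{11\,T_0}{mT_J}\,\E N+\frac1{32}.
\]
\end{lemma}

\begin{proof}
Start from $q_0=10/m$ and $\delta_0=0$, given by Lemma~\ref{lem:leaf}. Apply Lemma~\ref{lem:sum} at level $j$ with $D_j=mT_j\lambda_j\le m\lambda_j^{41}$. The resulting constants $q_j,\delta_j$ satisfy
\[
mT_jq_j=mT_{j-1}q_{j-1}+\frac1{\lambda_j},\qquad
\delta_j-\delta_{j-1}\le2m\,4^m\lambda_j^{41-6m}\le\frac{2^{18}}{\lambda_j}.
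\]
The last inequality holds for $m=7$ because $14\cdot4^7<2^{18}$, and its left side decreases in $m$. Since $\sum_j1/\lambda_j\le2^{-23}$, we obtain $mT_Jq_J\le10T_0+1$ and $\delta_J\le2^{-5}$.
\end{proof}

\subsection{Query lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $C=17600\,C_*T_0$. Choose
\[
T=\frac{\Lambda}{400\,C_*}\ge T_0,\qquad\ell=\frac{2\epsilon C_*}{M},\qquad f(\x)=2\epsilon\ell\,G(\x/\ell).
\]
By Lemma~\ref{lem:G}, $f(\mathbf 0)-\inf f\le200\epsilon\ell T=\Delta$. Since $\nabla f(\x)=2\epsilon\nabla G(\x/\ell)$, the same lemma gives
\[
\|\nabla^2f\|\le(L_0+L_1\epsilon)\min\Big\{1,\frac{\|\nabla f\|}{2\epsilon}\Big\}\le L_0+L_1\|\nabla f\| .
\]
So every realization of $f$ satisfies Assumption~\ref{ass}.

Given an algorithm, we simulate it by a player of game $J$. Treat the output $\hat\x$ as one more query. For a query $(\x,\bv)$, write $\x/\ell=(t,\y)$. The functions $\varphi,\Psi,\mu$ and all depths are deterministic. Hence the reply of $f$ can be computed from the pairs $(V_w,\langle\nabla V_w,\bv\rangle)$ at $(t,\y)$. The player obtains these pairs as follows.
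\begin{itemize}
\item If $t<S$, they are deterministic.
\item If $S\le t<t_*$, it submits $(t-S,\y,\bv)$.
\item If $t\ge t_*$, it submits $(0,\y/\mu(t),\mathbf 0)$. Unless this wins, $\|\y-\mu(t)\e\|>2\mu(t)r_J$, so the pair of the only well is blank.
\end{itemize}
The simulation is exact until the player wins, and it uses at most $N+1$ queries, where $N$ now counts the queries of the algorithm.

If $\|\nabla f(\hat\x)\|<2\epsilon$, then $\|\nabla G(\hat\x/\ell)\|<1$. By Lemma~\ref{lem:G}, the player then wins at the last query or earlier. Lemma~\ref{lem:top}, with $m\ge d/2$ and $T_J\ge T/2$, gives
\[
\PP\big(\|\nabla f(\hat\x)\|<2\epsilon\big)\le\frac1{32}+\frac{44\,T_0}{dT}(\E N+1)=\frac1{32}+\frac{C(\E N+1)}{d\Lambda}.\qedhere
\]
\end{proof}

\end{document}
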